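# Self-adaptive inertial projection algorithms for split variational inclusion problems under optimal conditions on the resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences of resolvent parameters $\{\beta_j\}$ allow the split variational inclusion problem to be solved in Hilbert spaces. We construct inertial hybrid and shrinking projection algorithms with self-adaptive stepsizes that converge strongly to the nearest solution whenever $\sum\beta_j=\infty$. For subdifferentials, $\sum\sqrt{\beta_j}=\infty$ is enough. In finite dimensions, and for wide classes of operators in infinite dimensions, the parameters may be arbitrary positive numbers. The inertial parameters may be unbounded. Both series conditions are necessary: if the series converges, every deterministic resolvent method fails to converge weakly to the solution of some strongly monotone problem in the corresponding class.

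## 1 Introduction

The split variational inclusion problem (SVIP) asks for a zero of one maximal monotone mapping that a given bounded linear operator sends to a zero of another. It arose in the work of Censor, Gibali and Reich [1], Moudafi [2] and Byrne et al. [3]. It covers split variational inequalities, split saddle point problems and split minimization problems.

Algorithms for SVIP use the two mappings through their resolvents $(I+\beta B)^{-1}$. Strong convergence can be enforced by hybrid projection [4, 5, 6] or by shrinking projection [7]. Zhou, Tan and Li [8] combined these devices with inertial extrapolation [9] and a stepsize, of the type used in [10], that needs no operator norm. Their main theorems assert strong convergence to the nearest solution for bounded inertial parameters and arbitrary resolvent parameters $\beta_n>0$.

The proof in [8], however, applies the demiclosedness principle to resolvents that vary with $n$. This step can be justified when $\inf\beta_n>0$. In general the assertion is false, even if $\sum\beta_n=\infty$ (Section 5). A positive lower bound is the usual hypothesis in the subject; see [3], [11, Theorem 16] and [12, Theorem 5.3]. Thresholds for vanishing parameters in particular viscosity iterations were recently studied in [13].

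This paper finds the exact condition under which SVIP can be solved by any deterministic method, and modifies the algorithms of [8] so that they converge under it.

| Class of mappings | Condition on the parameters |
|---|---|
| All maximal monotone mappings, or all saddle operators | $\sum\beta_j=\infty$, necessary and sufficient |
| All subdifferentials | $\sum\sqrt{\beta_j}=\infty$, necessary and sufficient |
| Finite dimension, or domain with an interior point, or minimal section bounded on bounded sets | none |

Sufficiency means that our algorithms converge strongly to the nearest solution (Theorems 3.1 and 3.2). Necessity means that otherwise no deterministic method converges even weakly on the whole class (Theorem 3.3 and Section 4). In addition, boundedness of the inertial parameters is weakened to $\sum(1+\alpha_n^2)^{-1}=\infty$.

The closest earlier results concern a single operator. The proximal point algorithm converges weakly if $\sum\beta_j^2=\infty$, and for subdifferentials if $\sum\beta_j=\infty$ [14]. Its weighted averages converge weakly if $\sum\beta_j=\infty$ [15]. Güler's accelerated method makes the function values converge if $\sum\sqrt{\beta_j}=\infty$ [16]. Lower bounds for a fixed number of resolvent evaluations are also known [17, 18], but they do not imply our necessity results. Their hard instances depend on the number of steps and are finite dimensional, and on every finite-dimensional instance our algorithms converge for all positive parameters.

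Section 2 states the problem and collects auxiliary facts. Section 3 contains the algorithms, the convergence theorems and the necessity theorem. Section 4 treats three special cases. Section 5 gives examples on which the algorithms of [8] fail and the new ones converge.

## 2 Statement of the problem and preliminaries

### 2.1 Split variational inclusion problem

Let $H_1,H_2$ be real Hilbert spaces, let $B_i:H_i\to2^{H_i}$ be maximal monotone, and let $A:H_1\to H_2$ be bounded and linear. We seek a point of
$$\Omega=\{x\in H_1:\ 0\in B_1(x),\ 0\in B_2(Ax)\}.\tag{SVIP}$$
Write $J^B_\beta=(I+\beta B)^{-1}$. Two sequences $\{\beta_{1,j}\}_{j\ge1}$ and $\{\beta_{2,j}\}_{j\ge1}$ of positive numbers are prescribed.

**Definition 2.1.** A *resolvent method* is a deterministic rule that knows the spaces, $A$ and the parameters, and learns about $B_i$ only through queries. Its $j$-th query to $B_i$ is a point $w\in H_i$, and the answer is $J^{B_i}_{\beta_{i,j}}w$. It produces iterates $x_1,x_2,\dots$, each after finitely many queries. Every query and every iterate may depend in an arbitrary way on the preceding answers.

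The algorithms of [8] are resolvent methods with $\beta_{1,j}=\beta_{2,j}=\beta_j$.

### 2.2 Preliminaries

We write $\mathcal D(B)$ and $\mathcal G(B)$ for the domain and graph of $B$, $P_C$ for the metric projection onto $C$, and $\rightharpoonup$ for weak convergence.

**Lemma 2.1.** *Let $B$ be maximal monotone on a Hilbert space $H$, and let $J_\beta=J^B_\beta$ with $\beta>0$.*

1. *$J_\beta$ and $I-J_\beta$ are firmly nonexpansive on $H$. The fixed point set of $J_\beta$ is the closed convex set $B^{-1}(0)$.*
2. *If $x_n\rightharpoonup x$ and $x_n-J_\beta x_n\to0$, then $0\in B(x)$.*
3. *$\|x-J_\beta x\|\le\beta\|v\|$ for every $v\in B(x)$.*
4. *$\|x-J_\lambda x\|\le\|x-J_tx\|$ for $0<\lambda\le t$.*

*Proof.* Parts (1) and (2) are standard [19]. Part (3) follows from $x=J_\beta(x+\beta v)$. For (4), put $a=x-J_\lambda x$ and $b=x-J_tx$. Monotonicity gives $\langle a/\lambda-b/t,\,b-a\rangle\ge0$. Hence $(\|a\|-\|b\|)(\|a\|/\lambda-\|b\|/t)\le0$, which excludes $\|a\|>\|b\|$. ∎

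The next lemma is the usual argument behind Haugazeau's method [4, 5].

**Lemma 2.2.** *Let $\Omega$ be nonempty, closed and convex, let $x^*=P_\Omega x_1$, and put*
$$Q_n=\{x:\langle x_n-x_1,x_n-x\rangle\le0\}.\tag{2.1}$$
*Suppose that $\Omega\subset Q_n$ and $x_{n+1}\in Q_n$ for all $n\ge1$. Then $\{x_n\}$ is bounded and $\sum\|x_{n+1}-x_n\|^2<\infty$. If one weak cluster point of $\{x_n\}$ lies in $\Omega$, then $x_n\to x^*$.*

*Proof.* Every $x\in Q_n$ satisfies
$$\|x-x_n\|^2\le\|x-x_1\|^2-\|x_n-x_1\|^2.\tag{2.2}$$
The choices $x=x_{n+1}$ and $x=x^*$ show that $\|x_n-x_1\|$ is nondecreasing and at most $\|x^*-x_1\|$, and that the series converges. If a weak cluster point $q$ lies in $\Omega$, then $\|x^*-x_1\|\le\|q-x_1\|\le\lim\|x_n-x_1\|$. Now (2.2) with $x=x^*$ gives $x_n\to x^*$. ∎

## 3 Self-adaptive inertial hybrid and shrinking projection algorithms

In Sections 3.1–3.3 we assume the following.

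**(C1)** $H_1,H_2,A,B_1,B_2$ are as in Section 2.1.

**(C2)** $\Omega\ne\emptyset$.

**(P1)** $\alpha_n\in\mathbb R$ with $\sum(1+\alpha_n^2)^{-1}=\infty$, $\ \sigma_n\in[0,2]$, $\ 0<\varepsilon_n\to0$, and $\lambda>0$.

**(P2)** For each $i\in\{1,2\}$, the pair $(B,\{\beta_j\})=(B_i,\{\beta_{i,j}\})$ satisfies one of the following conditions, which may depend on $i$:

- **(a)** $\sum\beta_j=\infty$;
- **(b)** $B=\partial\phi$ for a proper lower semicontinuous convex function $\phi$, and $\sum\sqrt{\beta_j}=\infty$;
- **(c)** $\operatorname{dist}(0,B(\cdot))$ is bounded on bounded subsets of $\mathcal D(B)$;
- **(d)** the convex hull of $\mathcal D(B)$ has an interior point relative to its closed affine hull.

Conditions (c) and (d) do not involve the parameters. Condition (d) holds for every $B$ in finite dimensions.

### 3.1 A substitute for the resolvent

We combine several resolvents with small parameters into one point that can play the role of $J^B_\lambda z$. Let $(B,\{\beta_j\})$ be one of the pairs in (P2), acting on $H$. By (C2), $B$ has a zero. Put $\eta_j=0$ for odd $j$ and $\eta_{2k}=\frac12k^{-2/3}$, so that
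$$\sum\eta_j=\infty,\qquad\sum\eta_j^2\le1.$$

**Procedure R.** The input is $z\in H$ and $\varepsilon>0$. Let $b_1,b_2,\dots$ be the terms of $\{\beta_j\}$ not used in earlier calls. Set $s_0=y_0=z$ and $t_0=E_0=0$. For $j=1,2,\dots$ compute
$$y_j=J^B_{b_j}c_j,\qquad v_j=\frac{c_j-y_j}{b_j}\in B(y_j),\qquad s_j=s_{j-1}-a_jv_j,\qquad t_j=t_{j-1}+a_j,$$
where $c_j$, $a_j$ and $E_j$ are defined as follows.

- *Plain mode*, used under (a), (c) or (d):
$$c_j=s_{j-1},\qquad a_j=b_j+\frac{\varepsilon\eta_j}{1+\|v_j\|},\qquad E_j=E_{j-1}+a_j(a_j-2b_j)\|v_j\|^2.$$
- *Accelerated mode*, used under (b): $a_j$ is the positive root of $a^2=b_j(t_{j-1}+a)$, and
$$c_j=\frac{t_{j-1}y_{j-1}+a_js_{j-1}}{t_j},\qquad E_j=E_{j-1}-a_j^2\|v_j\|^2.$$

Stop at the first $m$ with $t_m\ge\lambda$. Let $\Delta=\max_{1\le j\le m}\|s_j-z\|$, and let $k\ge1$ be the first index attaining this maximum. Return
$$R^B_\varepsilon(z)=z+\mu(s_k-z),\qquad\mu=\frac{\max\{\Delta^2-E_k,0\}}{2\Delta^2},$$
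with $\mu=0$ if $\Delta=0$.

The extra step in plain mode is modelled on normalized subgradient steps [20]. The accelerated recursion is Güler's [16], in the form given by Monteiro and Svaiter [21].

**Lemma 3.1.** *At every step $j\ge1$ we have $E_j\le\varepsilon^2$, and there is a point $\bar y_j$ with $\|\bar y_j-z\|\le\max_{i\le j}\|s_i-z\|+\varepsilon$ such that*
$$\|s_j-q\|^2+2t_j\langle v,\bar y_j-q\rangle\le\|z-q\|^2+E_j\qquad\forall(q,v)\in\mathcal G(B).\tag{3.1}$$
*In plain mode we also have*
$$\|s_j-q\|^2+2\sum_{i\le j}a_i\langle v_i,y_i-q\rangle=\|z-q\|^2+E_j\qquad\forall q\in H.\tag{3.2}$$

*Proof.* In plain mode $s_{i-1}=y_i+b_iv_i$, so
$$\|s_i-q\|^2=\|s_{i-1}-q\|^2-2a_i\langle v_i,y_i-q\rangle+a_i(a_i-2b_i)\|v_i\|^2.$$
Summation gives (3.2). Moreover,
$$\|s_i-y_i\|=(a_i-b_i)\|v_i\|\le\varepsilon\eta_i\le\varepsilon.\tag{3.3}$$
Since $a_i(a_i-2b_i)\le(a_i-b_i)^2$, we get $E_j\le\varepsilon^2$. Put $\bar y_j=t_j^{-1}\sum_{i\le j}a_iy_i$. The bound on $\bar y_j$ follows from (3.3), and (3.1) follows from (3.2) and monotonicity.

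In accelerated mode $E_j\le0$, and $a_i^2=b_it_i$ gives
$$t_iy_i=t_ic_i-a_i^2v_i=t_{i-1}y_{i-1}+a_is_i.$$
Thus $\bar y_j:=y_j$ is a convex combination of $s_1,\dots,s_j$. Fix $(q,v)\in\mathcal G(B)$, and put $\Phi_0=0$ and $\Phi_i=t_i(\phi(y_i)-\phi(q))$. Apply the subgradient inequality for $v_i\in\partial\phi(y_i)$ at $q$ with weight $a_i$ and, if $i>1$, at $y_{i-1}$ with weight $t_{i-1}$. This gives
$$\begin{aligned}\Phi_i-\Phi_{i-1}&\le\langle v_i,t_iy_i-t_{i-1}y_{i-1}-a_iq\rangle=a_i\langle v_i,s_i-q\rangle\\&=\tfrac12\big(\|s_{i-1}-q\|^2-\|s_i-q\|^2-a_i^2\|v_i\|^2\big).\end{aligned}$$
Summing and using $\Phi_j\ge t_j\langle v,y_j-q\rangle$, we obtain (3.1). ∎

**Lemma 3.2.** *Procedure R stops after finitely many steps.*

*Proof.* Under (a), $t_j\ge\sum_{i\le j}b_i$. Under (b),
$$\sqrt{t_j}-\sqrt{t_{j-1}}\ge\frac{a_j}{2\sqrt{t_j}}=\frac{\sqrt{b_j}}2.$$
In both cases $t_j$ reaches $\lambda$.

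Assume (c) or (d), and suppose that the procedure does not stop. Then $\sum a_j\le\lambda$. By (3.1) at a zero of $B$ and by (3.3), the sequences $\{s_j\}$ and $\{y_j\}$ are bounded. For even $j$ we have $a_{j-1}=b_{j-1}$, and therefore
$$c_j=y_{j-1}\in\mathcal D(B),\qquad v_j=(y_{j-1}-y_j)/b_j.\tag{3.4}$$
It suffices to prove
$$\sum_{j\text{ even}}a_j\|v_j\|<\infty,\tag{3.5}$$
because then $\varepsilon\sum\eta_j\le\sum_{j\text{ even}}a_j(1+\|v_j\|)<\infty$, a contradiction.

Under (c), Lemma 2.1(3) and (3.4) give $\|v_j\|\le\operatorname{dist}(0,B(y_{j-1}))$ for even $j$. These numbers are bounded, so (3.5) holds.

Under (d), let $\mathcal K=\operatorname{conv}\mathcal D(B)$, let $Y$ be the closed linear span of $\mathcal K-\mathcal K$, and let $q_0$ be interior to $\mathcal K$ relative to $q_0+Y$. For $(q,v)\in\mathcal G(B)$ we have $\langle v_j,y_j-q\rangle\ge\langle v,y_j-q\rangle$. Taking convex combinations, we find
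$$\inf_j\langle v_j,y_j-q\rangle>-\infty\qquad\forall q\in\mathcal K.\tag{3.6}$$
Choose $M\ge0$ such that $\kappa_j:=M+\langle v_j,y_j-q_0\rangle\ge1$ for all $j$. By (3.2),
$$\sum_ja_j\kappa_j\le M\lambda+\tfrac12\big(\|z-q_0\|^2+\varepsilon^2\big)<\infty.$$
Given $h\in Y$, take $\delta>0$ with $q_0+\delta h\in\mathcal K$. Then
$$\delta\langle v_j,h\rangle\le\kappa_j-\langle v_j,y_j-q_0-\delta h\rangle,$$
so $\sup_j\langle v_j/\kappa_j,h\rangle<\infty$ by (3.6). The same holds for $-h$. By (3.4), $v_j\in Y$ for even $j$. The uniform boundedness principle in $Y$ now gives $\sup_{j\text{ even}}\|v_j\|/\kappa_j<\infty$, and (3.5) follows. ∎

Part (2) of the next lemma is a discrete relative of Brézis's comparison between the displacements of a resolvent and of a contraction semigroup [22].

**Lemma 3.3.** *The point $u=R^B_\varepsilon(z)$ has the following properties.*

1. *$\langle z-u,u-p\rangle\ge0$ for all $p\in B^{-1}(0)$.*
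2. *$\|z-J^B_\lambda z\|\le4\|z-u\|+4\varepsilon$.*
3. *If $b_1\ge\lambda$, then $m=1$ and $u=J^B_{b_1}z$.*

*Proof.* (1) Inequality (3.1) with $j=k$ and $(q,v)=(p,0)$ reads $2\langle z-s_k,z-p\rangle\ge\Delta^2-E_k$. If $\mu>0$, this gives $\langle z-u,z-p\rangle\ge\mu^2\Delta^2=\|z-u\|^2$, which is the claim. If $\mu=0$, then $u=z$.

(2) If $\Delta>\varepsilon$, then $\|z-u\|\ge(\Delta^2-\varepsilon^2)/(2\Delta)\ge(\Delta-\varepsilon)/2$. So in all cases $\Delta\le2\|z-u\|+\varepsilon$.

Put $q=J^B_{t_m}z$, $v=(z-q)/t_m\in B(q)$ and $\rho=\|z-q\|$. Then
$$\|s_m-q\|^2\ge\rho^2-2\rho\Delta,\qquad t_m\langle v,\bar y_m-q\rangle\ge\rho^2-\rho(\Delta+\varepsilon).$$
Hence (3.1) gives $\rho^2\le\rho(2\Delta+\varepsilon)+\varepsilon^2/2$. Whether or not $\rho\le\varepsilon$, it follows that
$$\rho\le2\Delta+2\varepsilon\le4\|z-u\|+4\varepsilon.$$
Since $t_m\ge\lambda$, Lemma 2.1(4) proves (2).

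(3) In both modes $a_1=b_1$, $s_1=y_1=J^B_{b_1}z$ and $E_1=-\|s_1-z\|^2$. Thus $u=s_1$. ∎

### 3.2 Strong convergence of the inertial hybrid projection algorithm

**Algorithm 3.1.** Choose $x_0,x_1\in H_1$. For $n\ge1$ compute
$$\left\{\begin{aligned}
z_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
r_n&=Az_n-R^{B_2}_{\varepsilon_n}(Az_n),\\
w_n&=z_n-\gamma_nA^*r_n,\qquad u_n=R^{B_1}_{\varepsilon_n}(w_n),\\
D_n&=\{x\in H_1:\langle r_n,Az_n-Ax\rangle\ge\|r_n\|^2,\ \langle w_n-u_n,u_n-x\rangle\ge0\},
\end{aligned}\right.\tag{3.7}$$
where $\gamma_n=\sigma_n\|r_n\|^2/\|A^*r_n\|^2$ if $r_n\ne0$, and $\gamma_n=0$ otherwise. With $Q_n$ as in (2.1), set
$$x_{n+1}=P_{D_n\cap Q_n}x_1.$$

The last step projects onto an intersection of at most three half-spaces. For the analysis, put $d_n=\|r_n\|^2/\|A^*r_n\|$, with $d_n=0$ if $r_n=0$, and
$$\operatorname{res}(x)=\|x-J^{B_1}_\lambda x\|+\|Ax-J^{B_2}_\lambda Ax\|.$$

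**Lemma 3.4.** *The stepsize $\gamma_n$ is well defined and $\Omega\subset D_n$. If $x\in H_1$ and $\ell\ge0$ satisfy*
$$\|x-z_n\|\le\ell,\qquad d_n\le\ell,\qquad\|w_n-u_n\|\le4\ell,\tag{3.8}$$
*then $\operatorname{res}(x)\le(19+5\|A\|)\ell+8\varepsilon_n$. Every $x\in D_n$ satisfies (3.8) with $\ell=\|x-z_n\|$.*

*Proof.* For $p\in\Omega$, Lemma 3.3(1) applied to $B_2$ gives $\langle A^*r_n,z_n-p\rangle\ge\|r_n\|^2$. In particular, $A^*r_n\ne0$ when $r_n\ne0$. The same lemma applied to $B_1$ then shows that $p\in D_n$.

Assume (3.8). Then $\|x-w_n\|\le\ell+\sigma_nd_n\le3\ell$ and $\|r_n\|\le\|A\|d_n\le\|A\|\ell$. Lemmas 2.1(1) and 3.3(2) give
$$\begin{aligned}\|x-J^{B_1}_\lambda x\|&\le\|x-w_n\|+4\|w_n-u_n\|+4\varepsilon_n\le19\ell+4\varepsilon_n,\\\|Ax-J^{B_2}_\lambda Ax\|&\le\|A\|\ell+4\|r_n\|+4\varepsilon_n\le5\|A\|\ell+4\varepsilon_n.\end{aligned}$$

Finally, let $x\in D_n$ and $\ell=\|x-z_n\|$. The first inequality defining $D_n$ gives $d_n\le\ell$. The second gives $\|w_n-u_n\|\le\|w_n-x\|\le3\ell$. ∎

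**Theorem 3.1.** *Under (C1)–(C2) and (P1)–(P2), Algorithm 3.1 is well defined and $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

*Proof.* Each call of Procedure R ends by Lemma 3.2. We have $\Omega\subset Q_1=H_1$. If $\Omega\subset Q_n$, then the closed convex set $D_n\cap Q_n$ contains $\Omega$ by Lemma 3.4. So $x_{n+1}$ exists and lies in $Q_n$, and the characterization of the projection gives $\Omega\subset D_n\cap Q_n\subset Q_{n+1}$. Hence Lemma 2.2 applies.

Put $\ell_n=\|x_{n+1}-z_n\|$. By the Cauchy–Schwarz inequality and Lemma 2.2,
$$\sum_n\frac{\ell_n^2}{1+\alpha_n^2}\le\sum_n\big(\|x_{n+1}-x_n\|^2+\|x_n-x_{n-1}\|^2\big)<\infty.\tag{3.9}$$
By (P1), $\liminf\ell_n=0$. Since $x_{n+1}\in D_n$, Lemma 3.4 gives $\liminf\operatorname{res}(x_{n+1})=0$.

As $\{x_n\}$ is bounded, it has a subsequence with $x_{n_l}\rightharpoonup q$ and $\operatorname{res}(x_{n_l})\to0$. Then $Ax_{n_l}\rightharpoonup Aq$, and Lemma 2.1(2) with the fixed parameter $\lambda$ shows that $q\in\Omega$. Lemma 2.2 completes the proof. ∎

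### 3.3 Strong convergence of the inertial shrinking projection algorithm

**Algorithm 3.2.** Choose $x_0,x_1\in H_1$ and put $C_1=H_1$. For $n\ge1$ compute (3.7) and set
$$C_{n+1}=C_n\cap D_n,\qquad x_{n+1}=P_{C_{n+1}}x_1.$$

**Theorem 3.2.** *Under (C1)–(C2) and (P1)–(P2), Algorithm 3.2 is well defined and $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

*Proof.* By Lemma 3.4, the closed convex sets $C_n$ contain $\Omega$. Since $x_n=P_{C_n}x_1$, we have $C_n\subset Q_n$. Thus $\Omega\subset Q_n$ and $x_{n+1}\in D_n\cap Q_n$. The last two paragraphs of the proof of Theorem 3.1 now apply unchanged. ∎

One may also use the single half-space of [8],
$$\widetilde D_n=\{x:\|u_n-x\|^2\le\|z_n-x\|^2-\theta_n\},\qquad\theta_n=\gamma_n\big(2\|r_n\|^2-\gamma_n\|A^*r_n\|^2\big).$$

**Corollary 3.1.** *Theorems 3.1 and 3.2 remain true with $\widetilde D_n$ in place of $D_n$, provided that $\sigma_n\in(0,2)$ and*
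$$\sum_n\frac{\sigma_n(2-\sigma_n)}{1+\alpha_n^2}=\infty.\tag{3.10}$$

*Proof.* For $x\in D_n$ we have $\|u_n-x\|^2\le\|w_n-x\|^2\le\|z_n-x\|^2-\theta_n$. Hence $\Omega\subset\widetilde D_n$, and Lemma 2.2 and (3.9) apply as before.

Put $\omega_n=\sigma_n(2-\sigma_n)\in(0,1]$, so that $\theta_n=\omega_nd_n^2$. From $x_{n+1}\in\widetilde D_n$ we get $d_n\le\ell_n/\sqrt{\omega_n}$ and $\|u_n-x_{n+1}\|\le\ell_n$. Also $\|w_n-u_n\|\le2d_n+2\ell_n$. So (3.8) holds with $x=x_{n+1}$ and $\ell=\ell_n/\sqrt{\omega_n}$. By (3.9) and (3.10), $\liminf\ell_n/\sqrt{\omega_n}=0$, and we conclude as before. ∎

**Remark 3.1.** If $\beta_{1,n}=\beta_{2,n}=\beta_n\ge\lambda$, then by Lemma 3.3(3) the algorithms of Corollary 3.1 are exactly Algorithms 3.1 and 3.2 of [8]. The corollary therefore contains corrected forms of their convergence theorems. It also admits unbounded inertia, for instance $\alpha_n=\sqrt n$ with $\sigma_n=1$.

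### 3.4 Necessity of the conditions on the resolvent parameters

We construct two problems with different solutions that give the same answers throughout the whole infinite run of a method. The construction combines the resisting oracle of Nemirovsky and Yudin [23] with von Neumann's idea of extending an isometry across its defect spaces. The condition $\prod\tau_k>0$ below is of Blaschke type.

**Lemma 3.5.** *Let $H$ be a separable infinite-dimensional real Hilbert space and let $f\in H$ be a unit vector. Let $\nu_k\in\{1,-1\}$ and $\tau_k\in(0,1)$ with $\Pi:=\prod_k\tau_k>0$. Suppose that a rule chooses $g_k\in H$ as a function of $h_1,\dots,h_{k-1}$. Then there are a sequence $\{h_k\}$ and orthogonal operators $U_+,U_-$ on $H$ such that*
$$h_k=(I+\tau_kU_+^{\nu_k})^{-1}g_k=(I+\tau_kU_-^{\nu_k})^{-1}g_k\quad\forall k,\qquad\langle U_+f-U_-f,f\rangle\ge2\Pi.$$

*Proof.* Fix a closed subspace $Z\ni f$ such that $Z$ and $Z^\perp$ are infinite dimensional. We construct finite-dimensional subspaces $M_k,N_k$ and surjective linear isometries $V_k:M_k\to N_k$, each extending the previous one, with
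$$h_k+\tau_kV_k^{\nu_k}h_k=g_k.\tag{3.11}$$
Start with $M_0=N_0=\{0\}$. At step $k$, write $M,N,V$ for the objects of step $k-1$, and put $\tau=\tau_k$.

Suppose that $\nu_k=1$. Put
$$\xi=(I+\tau VP_M)^{-1}g_k,\qquad\xi'=P_{M^\perp}\xi.$$
If $\xi'=0$, take $h_k=\xi$ and change nothing. Otherwise choose a unit vector $e\in Z^\perp$ orthogonal to $M$, $N$ and $\xi$, and put
$$t=\frac{\|\xi'\|}{\sqrt{1-\tau^2}},\qquad\zeta=\frac{\xi'}t+\tau e.$$
Then $\zeta$ is a unit vector orthogonal to $M$. Define
$$M_k=M\oplus\mathbb R\zeta,\qquad N_k=N\oplus\mathbb Re,\qquad V_k\zeta=-e,\qquad h_k=P_M\xi+t\zeta.$$
We have $h_k=\xi+\tau te$ and $V_kh_k=VP_M\xi-te$, so (3.11) holds.

Let $x\in Z$ and $x'=P_{M^\perp}x$. Both vectors are orthogonal to $e$. Hence $\langle x',\zeta\rangle^2\le(1-\tau^2)\|x'\|^2$, and
$$\operatorname{dist}(x,M_k)\ge\tau\operatorname{dist}(x,M),\qquad\operatorname{dist}(x,N_k)=\operatorname{dist}(x,N).\tag{3.12}$$
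If $\nu_k=-1$, carry out the same step with $(N,M,V^{-1})$ in place of $(M,N,V)$. Each $V_k$ extends to an orthogonal operator on $H$, so every finite list of answers comes from such an operator.

Let $M_\infty$ and $N_\infty$ be the closures of $\bigcup M_k$ and $\bigcup N_k$. The maps $V_k$ extend to an isometry $V_\infty$ of $M_\infty$ onto $N_\infty$. Put $\Pi_\pm=\prod_{\nu_k=\pm1}\tau_k$. By (3.12) and its counterpart for $\nu_k=-1$,
$$\|P_{M_\infty^\perp}x\|\ge\Pi_+\|x\|,\qquad\|P_{N_\infty^\perp}x\|\ge\Pi_-\|x\|\qquad\forall x\in Z.$$
So the separable spaces $M_\infty^\perp$ and $N_\infty^\perp$ are both infinite dimensional, and the projections $f'$ and $f''$ of $f$ onto them are nonzero.

Choose a linear isometry $W$ of $M_\infty^\perp$ onto $N_\infty^\perp$ that maps $f'/\|f'\|$ to $f''/\|f''\|$. The orthogonal operators $U_\pm=V_\infty\oplus(\pm W)$ extend every $V_k$, so (3.11) gives the first assertion. Finally,
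$$\langle U_+f-U_-f,f\rangle=2\langle Wf',f''\rangle=2\|f'\|\,\|f''\|\ge2\Pi.\qquad∎$$

**Theorem 3.3.** *Let $H_1=H_2=H$ be separable and infinite dimensional, let $A=I$, fix $i\in\{1,2\}$, and let $B_{3-i}=0$. Write $\beta_j=\beta_{i,j}$, and let any resolvent method be given.*

1. *If $\sum\beta_j<\infty$, there are maximal monotone, $1$-strongly monotone mappings $B^+,B^-$ with affine graphs such that the method produces the same sequence for $B_i=B^+$ and for $B_i=B^-$. Their unique zeros $p^\pm$ lie in the closed unit ball and satisfy*
$$\|p^+-p^-\|\ge\exp\Big(-2\sum\beta_j\Big).$$
2. *If $\sum\sqrt{\beta_j}<\infty$, the same holds with $B^\pm$ subdifferentials of proper lower semicontinuous convex functions, and with the bound $\exp(-4\sum\sqrt{\beta_j})$.*

*In each case the sequence fails to converge weakly to the solution of at least one of the two problems.*

*Proof.* Fix a unit vector $f$. For a firmly nonexpansive linear operator $T$, define
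$$B_T(x)=\{a-f:\ Ta=x\}.$$
This is a translate of $T^{-1}$, so it is maximal monotone and $1$-strongly monotone. Its graph is affine and its only zero is $Tf$. Solving $w=Ta+\beta(a-f)$ for $a$ gives
$$J_\beta^{B_T}w=w+\beta f-\beta(T+\beta I)^{-1}(w+\beta f).\tag{3.13}$$

(1) For orthogonal $U$, take $T=T_U=\frac12(I+U)$. With $\tau_j=(1+2\beta_j)^{-1}\ge e^{-2\beta_j}$ we have
$$(T_U+\beta_jI)^{-1}=2\tau_j(I+\tau_jU)^{-1}.$$
By (3.13), the answer to the $j$-th query $w$ is determined by $w$ and $(I+\tau_jU)^{-1}(w+\beta_jf)$. The resolvents of $B_{3-i}$ are the identity. Hence the method defines a rule as in Lemma 3.5 with all $\nu_k=1$. If it stops querying $B_i$, we set the remaining $g_k$ equal to $0$.

Let $U_\pm$ be given by the lemma, and let $B^\pm$ be the corresponding mappings. By induction, the two runs have the same queries, answers and iterates. Moreover,
$$\langle p^+-p^-,f\rangle=\tfrac12\langle U_+f-U_-f,f\rangle\ge\prod_j\tau_j.$$

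(2) Take $T=S_U=\frac14(2I+U+U^{-1})$. It is self-adjoint with $0\le S_U\le I$, and it is the gradient of $\psi(a)=\frac12\langle S_Ua,a\rangle$. Therefore $B_T=\partial(\psi^*-\langle f,\cdot\rangle)$, where $\psi^*$ is the Fenchel conjugate. Put
$$\tau_j=\big(\sqrt{1+\beta_j}+\sqrt{\beta_j}\big)^{-2}\ge e^{-2\sqrt{\beta_j}}.$$
Then $\tau_j+\tau_j^{-1}=2+4\beta_j$, and so
$$(S_U+\beta_jI)^{-1}=4\tau_j(I+\tau_jU^{-1})^{-1}(I+\tau_jU)^{-1}.$$
Each resolvent is thus obtained from two consecutive queries in Lemma 3.5, with the same $\tau_j$ and opposite signs. Since $\langle S_Uf,f\rangle=\frac12+\frac12\langle Uf,f\rangle$, the argument of (1) gives $\langle p^+-p^-,f\rangle\ge\prod_j\tau_j^2$. ∎

Theorems 3.1–3.3 together give the following characterization.

**Corollary 3.2.** *Assume (P1). For positive sequences $\{\beta_{1,j}\}$ and $\{\beta_{2,j}\}$, the following are equivalent.*

1. *$\sum_j\beta_{1,j}=\sum_j\beta_{2,j}=\infty$.*
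2. *For every SVIP with $\Omega\ne\emptyset$, Algorithms 3.1 and 3.2 in plain mode are well defined and converge strongly to $P_\Omega x_1$.*
3. *Some resolvent method converges weakly to a solution of every solvable SVIP with $H_1=H_2=\ell^2$ and $A=I$.*

## 4 Theoretical applications

The three special cases considered in [8] have three different answers. Throughout this section (P1) holds, and each problem is assumed to have a solution.

### 4.1 Split variational inequality problem

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. Let $F:C\to H_1$ and $G:Q\to H_2$ be monotone, continuous and bounded on bounded sets. Inverse strongly monotone mappings have these properties. With $N_C,N_Q$ the normal cones, $B_1=F+N_C$ and $B_2=G+N_Q$ are maximal monotone [24, Theorem 3]. SVIP then asks for a solution $x$ of the variational inequality for $(F,C)$ such that $Ax$ solves the one for $(G,Q)$.

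**Corollary 4.1.** *For this problem, Algorithms 3.1 and 3.2 in plain mode converge strongly to $P_\Omega x_1$ for all positive resolvent parameters.*

*Proof.* Since $F(x)\in B_1(x)$ on $C$ and $G(y)\in B_2(y)$ on $Q$, condition (c) holds for both mappings. ∎

### 4.2 Split saddle point problem

Let $L(x,y)$ be an extended-real-valued function that is convex in $x$ and concave in $y$. Put $T_L=\partial_xL\times\partial_y(-L)$ where $L$ is finite, and $T_L=\emptyset$ elsewhere. This mapping is monotone, and its zeros are the saddle points with finite value. The split saddle point problem is SVIP with maximal monotone mappings $B_i=T_{L_i}$.

**Corollary 4.2.** *Corollary 3.2 remains true when statements (2) and (3) are restricted to split saddle point problems, with $\ell^2$ identified with $\ell^2\times\ell^2$.*

*Proof.* Only necessity needs proof. For orthogonal $U$ on $\ell^2$, put $S=S_U$, $K=\frac14(U-U^{-1})$ and
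$$T(a,b)=(Sa+Kb,\ Ka+Sb).$$
In the coordinates $(a\pm b)/\sqrt2$, this operator is $T_U\oplus T_{U^{-1}}$. So $T$ is firmly nonexpansive, and $(T+\beta_jI)^{-1}$ is evaluated by two queries in Lemma 3.5 with $\tau=(1+2\beta_j)^{-1}$ and opposite signs. Form $B_T$ with the unit vector $(f,0)$. Its zero is $(Sf,Kf)$. If $\sum\beta_j<\infty$, the proof of Theorem 3.3 gives two indistinguishable problems with different solutions.

It remains to write $B_T$ as $T_L$. Define $L(x,y)=\sup_a\inf_b\Psi_{x,y}(a,b)$, where
$$\Psi_{x,y}(a,b)=\langle x,a-f\rangle-\langle y,b\rangle-\tfrac12\langle Sa,a\rangle-\langle a,Kb\rangle+\tfrac12\langle Sb,b\rangle.$$
The function $L$ is convex in $x$. It is concave in $y$ because the infimum is jointly concave in $(a,y)$. If $(x,y)=T(a,b)$, then $(a,b)$ is a stationary point, hence a saddle point, of the concave-convex function $\Psi_{x,y}$. Therefore $L(x,y)=\Psi_{x,y}(a,b)$, and
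$$\begin{aligned}L(x',y)&\ge\inf_{b'}\Psi_{x',y}(a,b')=L(x,y)+\langle x'-x,a-f\rangle,\\L(x,y')&\le\sup_{a'}\Psi_{x,y'}(a',b)=L(x,y)-\langle y'-y,b\rangle.\end{aligned}$$
Thus $\mathcal G(B_T)\subset\mathcal G(T_L)$, and maximality of $B_T$ gives equality. ∎

### 4.3 Split minimization problem

Let $\phi_i:H_i\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. With $B_i=\partial\phi_i$, SVIP asks for a minimizer $x$ of $\phi_1$ such that $Ax$ minimizes $\phi_2$.

**Corollary 4.3.** *If $\sum_j\sqrt{\beta_{i,j}}=\infty$ for $i=1,2$, then Algorithms 3.1 and 3.2 in accelerated mode converge strongly to $P_\Omega x_1$. If one of the two series converges, no resolvent method converges weakly to a solution of every solvable split minimization problem in $\ell^2$. If $\phi_1$ and $\phi_2$ are real valued, the algorithms in plain mode converge strongly to $P_\Omega x_1$ for all positive parameters.*

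*Proof.* The first statement is case (b) of Theorems 3.1 and 3.2. The second is Theorem 3.3(2). A real-valued lower semicontinuous convex function on a Hilbert space is continuous, hence subdifferentiable everywhere [19]. So the third statement is case (d). ∎

## 5 Examples

In both examples $H_1=H_2$, $A=I$, $B_2=0$, $\alpha_n=0$, $x_0=x_1=0$ and $\beta_{1,n}=\beta_{2,n}=\beta_n$. The algorithms of [8] then use
$$u_n=J^{B_1}_{\beta_n}x_n,\qquad\widetilde D_n=\{x:\|u_n-x\|\le\|x_n-x\|\}.$$
The hybrid algorithm projects $0$ onto $\widetilde D_n\cap Q_n$. The shrinking algorithm projects $0$ onto $\bigcap_{k\le n}\widetilde D_k$.

**Example 5.1.** Let $H_1=\mathbb R$, $B_1(x)=x-1$ and $\sum\beta_n<\infty$. Both algorithms of [8] give $x_{n+1}=(x_n+u_n)/2$, so
$$1-x_{n+1}=\prod_{k\le n}\Big(1-\frac{\beta_k}{2+2\beta_k}\Big)\not\to0.$$
Algorithms 3.1 and 3.2 of the present paper converge to the solution $1$, by case (d).

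**Example 5.2.** The algorithms of [8] can also fail when $\sum\beta_n=\infty$. Let $H_1=\ell^2$ with orthonormal basis $\{e_n\}$. Let $\beta_1=4$ and $\beta_n=1/(128n)$ for $n\ge2$. Starting from $x_1=0$, define
$$\rho_n=\|x_n\|^2,\quad\delta_n=\beta_n(\rho_n+\tfrac14),\quad x_{n+1}=x_n+\delta_ne_n,\quad g_n=x_n+\tfrac12e_n,\quad u_n=x_n+\beta_ng_n.$$
Then $\delta_1=\rho_2=1$. By induction, $1\le\rho_n\le5/4$ and $\delta_n\le2\beta_n$ for $n\ge2$. Hence $x_n$ converges strongly to some $\bar x$, and
$$\rho_m-\rho_n\le4\sum_{k\ge n}\beta_k^2\le\beta_n/16\qquad(m>n\ge2).$$

For $m>n\ge1$ we have
$$\beta_n\|g_n\|^2=\delta_n,\quad\langle g_n,x_m-x_n\rangle=\tfrac{\delta_n}2,\quad\langle g_m,x_m-x_n\rangle=\rho_m-\rho_n,\quad\langle g_n,g_m\rangle=\rho_n+\tfrac{\delta_n}2.$$
Therefore
$$\langle g_n-g_m,u_m-u_n\rangle=(\beta_n+\beta_m)\big(\rho_n+\tfrac{\delta_n}2\big)-\tfrac{\delta_n}2-\delta_m-(\rho_m-\rho_n).$$
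For $n=1$ this is at least $\frac32-\delta_m-\frac54>0$. For $n\ge2$ it is at least
$$\beta_n\big(\tfrac{\rho_n}2-\tfrac18\big)-\tfrac{\beta_m}4-(1+\beta_m)(\rho_m-\rho_n)\ge\big(\tfrac38-\tfrac14-\tfrac18\big)\beta_n=0.$$
Also $\langle-g_n,u_n-2\bar x\rangle=\rho_n\ge0$. So the pairs $(u_n,-g_n)$, $n\ge1$, together with $(2\bar x,0)$ form a monotone set. Let $B_1$ be a maximal monotone extension. Then $2\bar x\in\Omega$ and $J^{B_1}_{\beta_n}x_n=u_n$. On the other hand, $\bar x\notin\Omega$, because $\langle-g_1,u_1-\bar x\rangle=-\frac12$.

Now $\widetilde D_n=\{x:\langle g_n,x-x_n\rangle\ge\delta_n/2\}$. Every $x_m$ with $m>n$ satisfies the inequalities defining $\widetilde D_n$ and $Q_n$ with equality. Moreover, $x_2=2g_1$, and for $n\ge2$
$$x_{n+1}=2\delta_ng_n+(1-2\delta_n)x_n$$
with nonnegative coefficients. Hence $\widetilde D_n\cap Q_n\subset Q_{n+1}$, and by induction $\bigcap_{k\le n}\widetilde D_k\subset Q_{n+1}$. Both sets contain $x_{n+1}=P_{Q_{n+1}}0$.

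Thus both algorithms of [8] generate $\{x_n\}$ and converge to $\bar x$, which is not a solution. With the same parameters, Algorithms 3.1 and 3.2 of the present paper converge strongly to $P_\Omega0$, by case (a).

## 6 Conclusion

A deterministic method with prescribed resolvent parameters can solve every consistent split variational inclusion problem exactly when the parameters of each mapping have a divergent sum. For split minimization, the sum of their square roots decides. Self-adaptive inertial hybrid and shrinking projection algorithms attain both thresholds with strong convergence to the nearest solution, and in finite dimensions they need no condition on these parameters.

When the parameters are small, one iteration may use many resolvent evaluations, and we make no complexity claim. We have not determined whether the condition on $\{\alpha_n\}$ is sharp, or whether randomized methods obey the same thresholds.
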